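# Bounding Empowerment by Reward with Bayes' Rule

Claude

*Autonomous unpublished manuscript*

## Abstract

A guarantee for an assistive agent should be easy to check. Myers et al. (2024) state that the effective empowerment $\mathcal E_\gamma$ and average return $\mathcal J_\gamma$ of a Boltzmann-rational human satisfy $\mathcal E_\gamma^{1/2}\le(\beta/e)\mathcal J_\gamma$ at long horizons. We give a short proof of this inequality, with the same constant and for every $\beta>0$, from one hitting-time estimate and Bayes' rule. The statement first needs a repair: with the reward normalization as printed, its right side is negative. We use the nonnegative rewards that the original argument relies on, and we require ergodicity under the assistant actually deployed. Small counterexamples show why both choices are needed, and that our condition on the horizon, $1-\gamma\le c\beta^2$, is optimal up to the constant. The proof also explains the inequality: empowerment tends to zero as $\gamma\to1$, while the return does not.

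## 1 Introduction

An assistant that does not know what a person wants can still try to increase that person's influence over the future. To justify this objective, one would like to connect influence to reward. Theorem 3.1 of Myers et al. [1] proposes such a connection for a human with a uniformly random reward in an ergodic environment.

The argument in [1] has three lemmas. The first passes to a limiting future state and applies data processing to blocks of actions. The second bounds the entropy of a softmax distribution. The third compares multistep $Q$-values under the human's actions and under random actions.

How much of this is needed? We show that it is enough to look at one action at a fixed discount. Even an observer who knows the reward, the past and the future state has an almost uniform posterior over that action. The theorem follows by summing a geometric series.

Our contribution is this proof, together with a precise account of what it proves. **The theorem as literally printed is false, so we prove a corrected statement** (Theorem 3.1). The inequality, its constant and the range of $\beta$ are unchanged. We remove an additive offset from the reward, and we resolve ambiguous quantifiers in the ergodicity assumption and the horizon. Section 4 refutes the alternative readings. Since [1] also calls its value function "soft", we treat that reading as well (Proposition 3.3).

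## 2 Related Work

Our argument applies standard Markov chain tools to a question about assistance.

**Empowerment and Reward.** Empowerment is due to Klyubin et al. [2] and was used for assistance by Du et al. [3]. The closest work is [1]. We take from it the model, the inequality, and the idea of bounding information by the gap between an action's entropy and its maximum. Its proof also uses the chain rule that appears in Corollary 3.2.

Two later results concern different quantities. Ji et al. [4] bound adaptation to Gaussian rewards from below using a channel capacity over skills. Heitzig and Potham [5] compare channel capacity with goal attainment for a fully rational human making one decision. Neither result is the Boltzmann inequality of [1], and we know of no other proof of it.

**Hitting Times.** Comparing the values of two states through the travel time between them is a familiar technique. It underlies diameter bounds on the span of a value function [6]; see [7] for a discounted version. The relation between discounted occupancies and hitting times appears in [8, Appendix B]. Lemma A.1 is an instance of this technique, proved here in full. What we add is its simultaneous use on the prior and the likelihood of the human's action.

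## 3 Empowerment at Long Horizons

We first fix notation, then describe the idea and state the results.

### 3.1 Preliminaries

There are $n$ states and $m$ human actions, both finite in number. Fix a stationary robot policy $\pi_R$, and let $P(y\mid s,a)$ be the transition probability under human action $a$, averaged over the robot's action. A reward $R:\mathcal S\to\mathbb R$ is drawn independently of the initial state $s_0$. For $\gamma\in(0,1)$ and $\beta>0$, the human follows

$$
\pi_H(a\mid s)\propto e^{\beta Q(s,a)},\qquad
Q(s,a)=\mathbb E\Big[\sum_{k\ge0}\gamma^kR(s_k)\,\Big|\,R,\ s_0=s,\ a_0=a\Big]. \tag{1}
$$

Here $Q$ is evaluated under $\pi_H$ itself. Our results hold for any solution of (1), chosen measurably in $R$.

**Effective Empowerment.** Let $h_t=(s_0,a_0,\dots,a_{t-1},s_t)$ be the history. Let $s^+=s_K$, where $K$ is independent of everything else and $\Pr(K=k)=(1-\gamma)\gamma^k$ for $k\ge0$. Following [1, Appendix B], define

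$$
\mathcal E_\gamma=\sum_{t\ge0}\gamma^t I(s^+;a_t\mid h_t),\qquad
\mathcal J_\gamma=\mathbb E\sum_{t\ge0}\gamma^tR(s_t). \tag{2}
$$

Both are computed under the joint law of the reward and the trajectory. Logarithms are natural.

### 3.2 Intuition

In an ergodic environment, a poor action can be undone in bounded expected time. It therefore changes any nonnegative discounted value by a factor of only $1+O(1-\gamma)$. Both $Q(s,a)$ and the probability of a given future state are values of this kind. Hence the posterior over the action is within $O(1-\gamma)$ of uniform. Entropy is flat to first order at the uniform distribution, so each mutual information in (2) is $O((1-\gamma)^2)$.

### 3.3 From Empowerment to Reward

We use two assumptions, named as in [1].

**Assumption 3.1** (Skill Coverage). *The reward is $R=(1-\gamma)z$, where $z$ is uniform on the probability simplex over $\mathcal S$.*

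Equation (7) of [1] instead gives $R=(1-\gamma)z-1/n$. Removing the offset changes neither the human's policy nor the empowerment. It restores the bounds $0\le Q\le1$ and $0\le\mathcal J_\gamma\le1$, which [1, Appendix B] asserts and relies on.

**Assumption 3.2** (Ergodicity). *With the robot following $\pi_R$, some human policy reaches every state from every state with positive probability.*

The assumption in [1] refers to "some" pair of policies and leaves the starting state unquantified. If any pair of policies gives an irreducible chain, then every robot policy with full support satisfies Assumption 3.2.

**Theorem 3.1.** *Under Assumptions 3.1 and 3.2, for every $\beta>0$ there is $\gamma_0<1$ such that*

$$
\mathcal E_\gamma^{1/2}\le(\beta/e)\,\mathcal J_\gamma \tag{3}
$$

*for all $\gamma\in(\gamma_0,1)$.*

Appendix A.1 contains the whole proof. The next two results are supplements, proved in Appendix A.2. The first determines how the horizon depends on $\beta$.

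**Corollary 3.2.** *Under the same assumptions, there is $c>0$, depending only on $P$, such that (3) holds whenever $1-\gamma\le c\beta^2$.*

The displayed definitions in [1] contain no entropy bonus, but the surrounding text speaks of a soft value. In the usual sense of that term [9], one replaces $Q$ in (1) by the solution of

$$
Q(s,a)=R(s)+\gamma\sum_yP(y\mid s,a)V(y),\qquad V(s)=\frac1\beta\log\sum_ae^{\beta Q(s,a)},
$$

and replaces $\mathcal J_\gamma$ by $\mathbb E\,V(s_0)$. Under this reading ergodicity is unnecessary, and zero-mean rewards are allowed.

**Proposition 3.3.** *For soft values, suppose $R$ is bounded and $\mathbb E\,R(s)\ge0$ for every $s$. Then (3) holds for all $\beta>0$ and all $\gamma\in[0.91,1)$.*

## 4 Counterexamples

We now ask whether the statement of Theorem 3.1 concedes more than it must. Write $\varepsilon=1-\gamma$. Throughout this section, $\mathcal J_\gamma\in[0,1]$ denotes the ordinary return under Assumption 3.1.

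### 4.1 Can the printed normalization be kept?

No. With $R=\varepsilon z-1/n$, the return is $\mathcal J_\gamma-1/(n\varepsilon)$. This is negative once $\varepsilon<1/n$, so (3) fails in every environment. The soft value is at most $1+(\beta^{-1}\log m-1/n)/\varepsilon$, which is also negative for $\beta>n\log m$ and small $\varepsilon$.

### 4.2 Can the rewards be centered, or the horizon be independent of $\beta$?

Neither is possible for the ordinary return. Let the states and actions be $\{0,1\}$, with $s_{t+1}=a_t$. Assumption 3.2 holds. We claim that if $\gamma\ge1/2$ and $\beta\varepsilon\le1$, then

$$
\mathcal J_\gamma\le\frac12+\frac{\beta\varepsilon}4,\qquad \mathcal E_\gamma\ge\frac{\varepsilon}{50}. \tag{4}
$$

Let $V$ be the human's value function and put $d=z(1)-z(0)$. Since $Q(s,a)=\varepsilon z(s)+\gamma V(a)$, the policy does not depend on the state, and so $V(1)-V(0)=\varepsilon d$. Given $z$, the actions are therefore independent Bernoulli variables with mean $\theta=(1+e^{-\beta\gamma\varepsilon d})^{-1}$. We have

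$$
|\theta-\tfrac12|\le\beta\varepsilon/4,\qquad \mathcal J_\gamma=\tfrac12+\gamma\,\mathbb E[(\theta-\tfrac12)d],
$$

which gives the first bound.

For the second, note that $\theta\in[1/4,3/4]$. Splitting over $K\le t$, $K=t+1$ and $K\ge t+2$ gives

$$
\operatorname{Cov}(s^+,a_t\mid h_t)
=\varepsilon\gamma^{t+1}\operatorname{Var}(a_t\mid h_t)+\gamma^{t+2}\operatorname{Var}(\theta\mid h_t)
\ge\tfrac3{16}\varepsilon\gamma^{t+1}.
$$

For two $\{0,1\}$-valued variables, the $\ell^1$ distance from the joint law to the product of its marginals is $4|\operatorname{Cov}|$. Pinsker's inequality, $D_{\mathrm{KL}}(u\|v)\ge\frac12\|u-v\|_1^2$ [10], thus bounds their mutual information below by $8\operatorname{Cov}^2$. Hence

$$
\mathcal E_\gamma\ge\frac9{32}\,\frac{\varepsilon^2\gamma^2}{1-\gamma^3}\ge\frac{3\varepsilon}{128}\ge\frac\varepsilon{50}.
$$

**Centered rewards.** The text of [1] describes its prior as having mean zero, which suggests $R=\varepsilon(z-1/n)$. The return is then $\mathcal J_\gamma-\frac12\le\beta\varepsilon/4$, while $\mathcal E_\gamma^{1/2}\ge\sqrt{\varepsilon/50}$. For every $\beta$, inequality (3) fails for all $\gamma$ close to $1$.

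**The horizon.** Under Assumption 3.1, the right side of (3) is at most $\beta/e$. By (4), the inequality fails whenever $7\beta^2\le1-\gamma\le1/2$. No single threshold serves all $\beta>0$, and Corollary 3.2 is optimal up to $c$.

### 4.3 Can ergodicity refer to another robot policy, or only to the initial state?

No. Take states $\{o,0,1\}$ and start at $o$, where the human's action $a\in\{0,1\}$ leads to state $a$. In the other two states the human has no effect, and the robot either holds the state fixed or resets it to $o$. A robot that always resets makes the chain irreducible. With a robot that always holds, every state is still reachable from $o$.

Deploy the robot that holds. By symmetry $a_0$ is uniform, and $s^+$ reveals it exactly when $K\ge1$. Thus $\mathcal E_\gamma\ge\gamma\log2$, and (3) fails for $\beta=1$ and every $\gamma\ge1/2$. It also fails for any robot that achieves greater empowerment.

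## 5 Discussion

Once the statement is repaired, the inequality of [1] follows from the near-uniformity of a single posterior. The proof needs no stationary distribution, no blocks of actions and no exchange of limits.

**Limitations.** Theorem 3.1 holds because its left side vanishes while its right side stays bounded away from zero. The same proof works with any positive constant in place of $1/e$. The inequality therefore does not show that increasing empowerment increases reward. Also, the threshold depends on the robot policy through the smallest positive entry of $P$. It is uniform over policies whose action probabilities share a positive lower bound, but we make no claim for arbitrary policies that vary with $\gamma$. None of this bears on the experiments in [1].

## A Proofs

### A.1 The Main Bound

Fix $z$, and with it the human's policy. For $f:\mathcal S\to[0,\infty)$, write

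$$
v_f(s)=(1-\gamma)\,\mathbb E_s\sum_{k\ge0}\gamma^kf(s_k),
$$

where $\mathbb E_s$ refers to the resulting Markov chain started at $s$. Let $p$ be the smallest positive entry of $P$, and set $D=n(me^\beta/p)^n$. This constant depends on neither $z$ nor $\gamma$.

**Lemma A.1.** *For all $f\ge0$ and all states $s,y$, we have $v_f(s)\ge\gamma^Dv_f(y)$.*

*Proof.* Since $0\le Q\le1$, every action has probability at least $e^{-\beta}/m$. By Assumption 3.2, the chain therefore reaches $y$ within $n$ steps with probability at least $(pe^{-\beta}/m)^n$, wherever it starts. Repeating this attempt every $n$ steps shows that the hitting time $\tau$ of $y$ has $\mathbb E_s\tau\le D$. Discard the terms before time $\tau$, then apply the strong Markov property and Jensen's inequality:

$$
v_f(s)\ge\mathbb E_s[\gamma^\tau]\,v_f(y)\ge\gamma^Dv_f(y).\qquad\square
$$

*Proof of Theorem 3.1.* Condition on $z$, on $h_t$ and on $s^+=x$. By Bayes' rule, the posterior of $a_t$ is $q(a)\propto e^{\beta Q(s_t,a)}\ell(a)$, where $\ell(a)=\Pr(s^+=x\mid z,h_t,a_t=a)$. Explicitly,

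$$
\begin{aligned}
Q(s_t,a)&=(1-\gamma)z(s_t)+\gamma\sum_yP(y\mid s_t,a)\,v_z(y),\\
\ell(a)&=(1-\gamma)\sum_{k\le t}\gamma^k\mathbf 1_x(s_k)+\gamma^{t+1}\sum_yP(y\mid s_t,a)\,v_{\mathbf 1_x}(y).
\end{aligned}
$$

In each line, the first term is nonnegative and does not depend on $a$. By Lemma A.1, changing $a$ changes either line by a factor of at most $\gamma^{-D}$. As $Q\le1$, it changes $Q(s_t,a)$ additively by at most $1-\gamma^D\le D\log(1/\gamma)$.

Any two values of $q$ are therefore within a factor $\lambda=\gamma^{-(1+\beta)D}$ of each other, so $|mq(a)-1|\le\lambda-1$. Using $\log u\le u-1$,

$$
\log m-H(q)=\sum_aq(a)\log\big(mq(a)\big)\le m\sum_aq(a)^2-1=\frac1m\sum_a\big(mq(a)-1\big)^2\le(\lambda-1)^2 .
$$

Average over $z,h_t,s^+$. Since conditioning reduces entropy,

$$
I(s^+;a_t\mid h_t)\le\log m-H(a_t\mid z,h_t,s^+)\le(\lambda-1)^2. \tag{5}
$$

Summing over $t$ gives

$$
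\mathcal E_\gamma\le\frac{\big(\gamma^{-(1+\beta)D}-1\big)^2}{1-\gamma}=O(1-\gamma)\qquad\text{as }\gamma\to1. \tag{6}
$$

On the other hand, every trajectory earns at least $\min_sz(s)$. Hence $\mathcal J_\gamma\ge\mu:=\mathbb E\min_sz(s)>0$ for every $\gamma$. Inequality (3) holds as soon as the bound in (6) is at most $(\beta\mu/e)^2$. $\square$

**Remark A.2.** The proof also covers the other natural readings of (2). Inequality (5) remains true if the information is conditioned on $s_t$ in place of $h_t$, or additionally on $z$. If $s^+$ means $s_{t+K}$, as in [1, Section 3.1], then $\ell(a)=(1-\gamma)\mathbf 1_x(s_t)+\gamma\sum_yP(y\mid s_t,a)v_{\mathbf 1_x}(y)$, and nothing else changes.

### A.2 The Horizon and Soft Values

*Proof of Corollary 3.2.* Since $h_{t+1}$ contains $(h_t,a_t)$,

$$
I(s^+;a_t\mid h_t)\le H(s^+\mid h_t)-H(s^+\mid h_{t+1}).
$$

Dropping the discounts in (2) and telescoping gives $\mathcal E_\gamma\le\log n$. So (3) holds for every $\gamma$ when $\beta\ge B:=e\sqrt{\log n}/\mu$.

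For $\beta<B$, the exponent $(1+\beta)D$ is at most its value at $B$. Thus (6) gives $\mathcal E_\gamma\le C(1-\gamma)$ for $\gamma\ge1/2$, with $C>0$ depending only on $P$. Taking $C\ge2\log n$ extends this bound to $\gamma<1/2$. Now set $c=\mu^2/(e^2C)$. $\square$

*Proof of Proposition 3.3.* By Jensen's inequality,

$$
V(s)\ge\frac{\log m}\beta+\frac1m\sum_aQ(s,a).
$$

Let $w=\min_s\mathbb E\,V(s)$. Averaging over $R$ gives $w\ge\beta^{-1}\log m+\gamma w$. Hence $\beta\,\mathbb E\,V(s_0)\ge L:=(\log m)/(1-\gamma)$.

Each mutual information in (2) is at most $\log m$, so $\mathcal E_\gamma\le L$. For $\gamma\ge0.91$, either $L=0$ or $L\ge(\log2)/0.09>e^2$. In both cases,

$$
\mathcal E_\gamma^{1/2}\le\sqrt L\le L/e\le(\beta/e)\,\mathbb E\,V(s_0).\qquad\square
$$
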